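\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{Uncorrelated idle memories and the resonant size\\ of an attractor neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hopfield network driven alternately toward two memories that it can tell apart responds best at a finite size. We ask what happens if it also stores finitely many idle patterns, which are never presented, are mutually orthogonal, and are statistically independent of the driven pair. We work in linear response and in the limit of long periods, keeping the pattern frequencies fixed as the size varies. We prove that the resonance survives and that the resonant size is multiplied by a factor between $1$ and $8/3$. The constant $8/3$ is optimal. A single idle pattern gives at most a factor $2$, attained exactly on an explicit curve of temperatures and Hamming distances. Unless the driven patterns are orthogonal, the peak amplification is multiplied by the square of the same factor.
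\end{abstract}

\section{Introduction}

Noise can help a bistable system to respond to a weak periodic force, an effect known as stochastic resonance~\cite{review}. In an ensemble of coupled units, the noise acting on the collective variable is set by the number of units, so the response peaks at a certain size. This system size resonance (SSR) was found by Pikovsky, Zaikin and de la Casa~\cite{pikovsky}. De la Casa, Korutcheva, Parrondo and de la Rubia~\cite{casa} then observed it in a Hopfield network~\cite{hopfield} that stores two patterns and is shown each of them in turn. They used simulations and a two-state approximation, and expected the effect to persist in richer models.

A useful memory holds more than the two items it is currently being shown. The other, \emph{idle}, memories add attractors in which the network may be trapped, but they also open new routes between the two driven patterns. Does the network respond better or worse for knowing them, and by how much?

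The free energy for finitely many random patterns, and the mixture states that serve as passes between memories, go back to Amit, Gutfreund and Sompolinsky~\cite{ags}. Bovier and Gayrard~\cite{bg} give a rigorous equilibrium theory. Shkolnikov~\cite{shkolnikov} obtains sharp exit times in terms of the relevant saddle points. To our knowledge, no sharp bound has been given on how far idle patterns can lower those saddles.

In this Letter we answer the question for uncorrelated idle memories and a weak, slow stimulus. To leading order in the period, such memories never reduce the resonant size. They can increase it by a factor arbitrarily close to $8/3$, and by no more. The starting point is that the splitting into common and distinct bits used in~\cite{casa} survives, with all the idle memories entering as one random shift shared by the two parts.

\section{Model}

We consider $N$ neurons $s_i=\pm1$ with
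\begin{equation}
\mathcal H=-\frac1N\sum_{i<j}J_{ij}s_is_j-h\sum_i\xi_i^{\mu(t)}s_i,
\qquad
J_{ij}=\xi_i^1\xi_j^1+\xi_i^2\xi_j^2+\zeta_i\cdot\zeta_j .
\end{equation}
The index $\mu(t)$ alternates between $1$ and $2$ at intervals $T$. The vector $\zeta_i\in\{\pm1\}^k$ collects the bits of $k$ idle patterns, and $k=0$ is the model of~\cite{casa}. Each neuron attempts Metropolis flips at unit rate, at inverse temperature $\beta$.

Call $\sigma_i=(\xi_i^1,\xi_i^2,\zeta_i)$ the type of neuron $i$, and let $\E$ be the average over neurons. We assume throughout that, under this average:
\begin{itemize}
\item[(i)] $\E\xi^1=\E\xi^2=0$, and $\xi^1\ne\xi^2$ on a fraction $d\in(0,1)$ of the neurons;
\item[(ii)] $\zeta$ is independent of $(\xi^1,\xi^2)$;
\item[(iii)] the idle patterns are orthogonal, that is, $\E\,\zeta\zeta^{\mathsf T}$ is the identity.
\end{itemize}
We call the law of $\zeta$ the \emph{library}. Independent fair bits are one example. To vary the size, we keep the frequencies of the types fixed and let $N$ run over the multiples of their common denominator. Statements about barriers hold for irrational frequencies too.

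We also assume $\beta>1/(2d)$, which is the condition for the two-pattern network to distinguish $\xi^1$ from $\xi^2$~\cite{casa}.

\section{Equilibrium states}

The overlaps form the vector $\mathbf m=N^{-1}\sum_i\sigma_is_i$, whose first two components are $m_1,m_2$. At $h=0$, add to $\mathbf m$ an independent centred Gaussian vector with variance $1/(\beta N)$ in each direction. Summing over the neurons shows, as usual~\cite{ags,bg}, that the result $y$ has density proportional to $e^{-\beta N\Phi(y)}$, where
\begin{equation}
\Phi(y)=\tfrac12|y|^2-\E L(\sigma\cdot y)+\text{const},
\qquad L(u)=\beta^{-1}\ln\cosh\beta u .
\end{equation}
We use the coordinates $a=y_1+y_2$, $b=y_1-y_2$ and $z=(y_3,\dots,y_{k+2})$. The first two correspond to the variables $r$ and $p$ of~\cite{casa}.

Set $G_w(u)=u^2/4-wL(u)$ and $D(w)=-\min G_w$. The minimizer $u_w\ge0$ solves $u_w=2w\tanh\beta u_w$. It is nondecreasing in $w$, and positive exactly when $2\beta w>1$. Define
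\[
\phi_r=G_{1-d}+D(1-d),\qquad \phi_p=G_d+D(d),\qquad a_*=u_{1-d},\qquad b_*=u_d>0 .
\]
By (i)--(iii), the shift $Q=\xi^1z\cdot\zeta$ is symmetric, satisfies $\E Q^2=|z|^2$, and has the same law on common and distinct bits. The field $\xi^1\sigma\cdot y$ equals $a+Q$ on the former and $b+Q$ on the latter. Since $2|y|^2=\E(a+Q)^2+\E(b+Q)^2$, a suitable choice of the constant gives
\begin{equation}\label{split}
\Phi(a,b,z)=\E\,\phi_r(a+Q)+\E\,\phi_p(b+Q).
\end{equation}
Thus $\Phi$ is nonnegative and even in each of $a$ and $b$. It vanishes at memory~1, $(a_*,b_*,0)$, at memory~2, $(a_*,-b_*,0)$, and at their negatives.

At any zero, $|a\pm Q|=a_*$ and $|b\pm Q|=b_*$ for every value of $Q$. If $z\neq0$, this forces $a=b=0$ and $a_*=b_*$, hence $d=1/2$. Near any zero, Eq.~(\ref{split}) gives
\begin{equation}\label{local}
\Phi\asymp|\delta a|^n+(\delta b)^2+|\delta z|^2,
\end{equation}
with $n=4$ if $2\beta(1-d)=1$ and $n=2$ otherwise. The zeros are therefore finite in number, and for $d=1/2$ they all have the same Hessian. By Laplace's method, the contrast $B=m_1-m_2$ satisfies
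\begin{equation}\label{weight}
\langle B^2\rangle\longrightarrow Wb_*^2\qquad(N\to\infty),
\end{equation}
where $W=1$ for $d\ne1/2$, and $W$ is $4$ divided by the number of zeros for $d=1/2$.

The \emph{barrier} $\Delta>0$ is the infimum, over continuous paths from memory~1 to the hyperplane $b=0$, of the largest value of $\Phi$ on the path. By reflection, it is also the barrier between the two memories. Without idle patterns it equals $\Delta_0=\phi_p(0)=D(d)$.

Two auxiliary landscapes will be useful:
\begin{equation}
\Phi_1(a,b,q)=\frac12\sum_\pm\big[\phi_r(a\pm q)+\phi_p(b\pm q)\big],
\qquad
\Psi(a,b)=\min_{q\ge0}\Phi_1(a,b,q).
\end{equation}
Let $\Delta_1$ and $\Delta_\Psi$ be their barriers, defined in the same way. The first is the landscape for one idle pattern. For any nonempty library we have $\Phi=\E\,\Phi_1(a,b,|Q|)\ge\Psi$, while $\Phi=\Phi_1$ when $z=(q,0,\dots,0)$. Hence
\begin{equation}\label{chain}
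\Delta_\Psi\le\Delta\le\Delta_1\le\Delta_0 .
\end{equation}

\section{Results}

We measure the response by the signal amplification~\cite{casa,jung} at the frequency $\Omega=\pi/T$, in the limit of a weak stimulus. Up to a constant factor, it is
\begin{equation}
\eta(N,T)=\lim_{h\to0}\frac1{h^2}\left|\frac1{2T}\int_0^{2T}\langle m_1(t)\rangle_h\,e^{-i\Omega t}\,dt\right|^2,
\end{equation}
where the mean is taken in the periodic steady state. We first show that SSR occurs for every library.

\begin{theorem}\label{t1}
Fix $d$, $\beta$, the library and $\epsilon\in(0,1)$. Put $N_T=\ln T/(\beta\Delta)$ and let $T\to\infty$. If $N\to\infty$ with $N\le(1-\epsilon)N_T$, then $\eta\sim(\beta Wb_*^2N/2\pi)^2$. For $N\ge(1+\epsilon)N_T$, $\eta$ stays uniformly bounded. Any size $N_{\rm res}$ that maximizes $\eta$ satisfies
\[
N_{\rm res}\sim\frac{\ln T}{\beta\Delta},
\qquad
\eta(N_{\rm res},T)\sim\left(\frac{Wb_*^2\ln T}{2\pi\Delta}\right)^2 .
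\]
\end{theorem}

\begin{proof}
Let $-\G$ be the generator at $h=0$, and take scalar products and norms in the Gibbs measure. The types $(1,-1,\zeta)$ and $(-1,1,\zeta)$ are equally numerous. Exchanging their neurons swaps $m_1$ and $m_2$ and commutes with $\G$. We call this the mirror symmetry.

The difference between the periodic law and the instantaneous Gibbs measure obeys the master equation between switches. At a switch it jumps by the difference of the two Gibbs measures. The rates are continuous in $h$, so the periodic density is $1+h\rho_t+o(h)$, with $\dot\rho=-\G(\rho-\beta Nm_{\mu(t)})$. Since $B$ is odd under the mirror and $m_1+m_2$ is even, taking Fourier coefficients gives
\begin{equation}\label{response}
\eta=\left(\frac{\beta N}{2\pi}\right)^2|R|^2,
\qquad
R=\Big\langle B,\frac{\G}{\G+i\Omega}B\Big\rangle,
\qquad |R|\le\|B\|^2 .
\end{equation}
Below, $\delta>0$ is fixed and small in terms of $\epsilon$ and $\Delta$.

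\emph{Small sizes.} We use the path method of Holley and Stroock~\cite{hs}. The magnetizations $x=(x_\sigma)$ of the types form a reversible chain with polynomially many states, whose nonzero rates are bounded below. Its weights are $e^{-\beta NF(x)+O(\ln N)}$. Here $F=\min_yK$ and $\Phi=\min_xK$, with
\[
K(x,y)=\tfrac12|y|^2-y\cdot\mathbf m(x)+\beta^{-1}\,\E\sum_\pm\tfrac{1\pm x_\sigma}2\ln(1\pm x_\sigma)+\text{const}.
\]
The minimizer $x_\sigma(y)=\tanh(\beta\sigma\cdot y)$ satisfies $F(x(y))\le\Phi(y)$ and maps the zeros of $\Phi$ onto those of $F$. It is mirror symmetric when $b=0$.

Let $\mathcal V$ be a small neighbourhood of the zeros of $F$ with $B\ne0$, so that $\|B\mathbf 1_{\mathcal V^c}\|\to0$. Lift an almost optimal path for $\Phi$ and discretize it. For large $N$, this joins each $x\in\mathcal V$ to a mirror symmetric state by a lattice path on which $F\le\Delta+\delta$. An odd function $f$ vanishes at the end of this path, so the Cauchy--Schwarz inequality gives
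\[
\max_{\mathcal V}f^2\le e^{\beta N(\Delta+2\delta)}\langle f,\G f\rangle .
\]
Take for $f$ the projection of $B$ on the eigenvalues of $\G$ below $\Lambda=e^{-\beta N(\Delta+3\delta)}$. Then $\max_{\mathcal V}|f|=o(1)\|f\|$, and
\[
\|f\|^2=\langle B,f\rangle\le2\max_{\mathcal V}|f|+\|B\mathbf 1_{\mathcal V^c}\|\,\|f\|=o(1)\|f\| .
\]
For $N\le(1-\epsilon)N_T$ we have $\Omega/\Lambda\to0$. Hence $|R-\|B\|^2|\le\|f\|^2+\|B\|^2\Omega/\Lambda\to0$, and Eq.~(\ref{weight}) proves the first claim.

\emph{Large sizes.} Let $U$ be the union of the components of $\{\Phi<\Delta-\delta\}$ that contain $(\pm a_*,b_*,0)$. It lies in $\{b>0\}$. Let $f=b_*$ if $\mathbf m\in U$, let $f=-b_*$ if $\mathbf m$ is in the mirror image of $U$, and let $f=0$ otherwise.

Outside an event of exponentially small probability, $\mathbf m$ and $y$ lie near the same zero of $\Phi$, and $f$ equals the coordinate $b$ of that zero. Equation~(\ref{local}) and the variance of $y-\mathbf m$ then give $\|B-f\|^2=O(1/N)$.

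A flip can change $f$ only if $\Phi(\mathbf m)\ge\Delta-\delta-O(1/N)$. Given $\mathbf m$, the vector $y$ is within $N^{-1/4}$ of it with probability tending to one. The density of $y$ therefore yields $\langle f,\G f\rangle\le e^{-\beta N(\Delta-2\delta)}$ for large $N$. Since $|\G/(\G+i\Omega)|\le\min(1,\G/\Omega)$,
\[
|R|\le2\|B-f\|^2+2\langle f,\G f\rangle/\Omega=O(1/N)
\]
uniformly for $N\ge(1+\epsilon)N_T$. This is the second claim. The statements about the maximum follow from the two claims and $|R|\le\|B\|^2$, because $\epsilon$ is arbitrary.
\end{proof}

Asymptotically, then, a library multiplies the resonant size by the \emph{gain}
\[
\Gamma=\Delta_0/\Delta .
\]
For $d\ne1/2$ it also multiplies the peak amplification by $\Gamma^2$. Our main result determines how large the gain can be.

\begin{theorem}\label{t2}
For every $d$, every $\beta>1/(2d)$ and every library,
\[
1\le\Gamma\le 8/3 .
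\]
At given $d$ and $\beta$, the supremum of $\Gamma$ over libraries equals $\Delta_0/\Delta_\Psi$. For $d=2/3$ this supremum tends to $8/3$ as $\beta\to\infty$.
\end{theorem}

A shift $q<b$ leaves both fields $b\pm q$ on the side of memory~1, whereas a shift $q>b$ reverses one of them. The upper bound holds because these two situations cannot both be cheap at the same point $(a,b)$.

\begin{lemma}
If $0\le q\le b\le q'$, then $\Phi_1(a,b,q)+\Phi_1(a,b,q')\ge\frac34\Delta_0$.
\end{lemma}

\begin{proof}
We may take $a\ge0$. Measure fields in units of $b_*$ and free energies in units of $b_*^2/4$. With $\lambda=(1-d)/d$ and $\omega(u)=\tanh(\beta b_*u)/\tanh(\beta b_*)$, we have
\[
\phi_p'(u)=2u-2\omega(u),\qquad \phi_r'(u)=2u-2\lambda\omega(u).
\]
The two potentials vanish at $1$ and at $\alpha=a_*/b_*$, respectively, and $\alpha=\lambda\omega(\alpha)$. Put
\[
(v_j)=(b+q,\,b-q,\,q'+b,\,q'-b),\qquad (u_j)=(a+q,\,|a-q|,\,a+q',\,|a-q'|),
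\]
and $\Sigma[f,g]=\sum_j[f(v_j)+g(u_j)]$. We must show that $\Sigma[\phi_p,\phi_r]\ge\frac32\Delta_0$.

\emph{Step 1: a bound from supporting lines.} Let $X\ge0$, $0\le Z\le Y$ and $0<\gamma\le1$. Suppose that, for some $c$ and all $u\ge0$,
\begin{equation}\label{lines}
\begin{aligned}
f(u)+xu&\ge x-x^2/4 &&\text{for } x\le X+Y,\\
g(u)+xu&\ge cx-x^2/(4\gamma) &&\text{for } -Y-Z\le x\le Z .
\end{aligned}
\end{equation}
Apply these inequalities with the following slopes $x$:
\[
\begin{array}{c|c|c}
 & \text{at } v_1,\dots,v_4 & \text{at } u_1,\dots,u_4\\ \hline
q\le a & X,\ X,\ Y-X,\ Y+X & Z,\ Z,\ -Y-Z,\ Z-Y\\
q> a & X-Z,\ X+Z,\ Y-X,\ Y+X & Z,\ Z,\ -Y,\ -Y
\end{array}
\]
The eight linear terms add up to $(Y-Z)(q'-a-|q'-a|)\le0$ in the first row and to $0$ in the second. Summing, and using $\gamma\le1$ in the second row, we get
\begin{equation}\label{V}
\Sigma[f,g]\ge V:=2X-X^2+2(1-c)Y-\frac{1+\gamma}{2\gamma}Y^2+2cZ-\frac{Z^2}{\gamma}.
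\end{equation}

\emph{Step 2: reduction to piecewise quadratic wells.} For $0<\theta\le c$ and $u\ge0$, let
\[
\psi_{\theta,c}(u)=(u-c)^2-\frac c\theta(\theta-u)_+^2,
\qquad\text{so that}\qquad
\psi_{\theta,c}'(u)=2u\Big(1-\frac c{\max(u,\theta)}\Big).
\]
These wells satisfy
\begin{align}
\psi_{\theta,c}(u)&\ge(1-\theta/c)(u-c)^2, &&\text{with equality at } u=0,\label{quad}\\
\psi_{\theta,c}(u)+xu&\ge cx-x^2/4 &&\text{for } x\le2(c-\sqrt{c\theta}).\label{tangent}
\end{align}
The first inequality reduces to $c(\theta-u)\le\theta(c-u)$. The second is a perfect square for $u\ge\theta$. On $[0,\theta]$ its left side is concave, so it remains to check $u=0$, where it reads $(c-x/2)^2\ge c\theta$.

The measure $d\nu=-\theta\,\omega''(\theta)\,d\theta$ on $(0,\infty)$ is positive, and $\omega(u)/u=\int d\nu/\max(u,\theta)$. Comparing derivatives, and values at $u=\alpha$, gives
\begin{equation}\label{mixr}
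\phi_r(u)=e_0u^2+\int_0^\infty\frac{\lambda}{c_\theta}\,\psi_{\theta,c_\theta}(u)\,d\nu,
\qquad c_\theta=\max(\alpha,\theta).
\end{equation}
Here $e_0=0$ if $\alpha>0$, and $e_0=1-\lambda\omega'(0)\ge0$ if $\alpha=0$. The same formula with $\lambda=\alpha=1$ represents $\phi_p$, whence
\begin{equation}\label{mixp}
\phi_p\ge\int_0^1\psi_{\theta,1}\,d\nu,
\qquad
\Delta_0=\int_0^1(1-\theta)\,d\nu .
\end{equation}
Integrating (\ref{quad}) also recovers the familiar bounds~\cite{bg}
\[
\phi_p(u)\ge\Delta_0(u-1)^2,
\qquad
\phi_r(u)\ge\phi_r(0)(u/\alpha-1)^2\quad(\alpha>0).
\]

\emph{Step 3: the case $\lambda\ge1$.} Let $H(x)=2\ln\cosh x/(x\tanh x)-1$. Then $\Delta_0=H(\beta b_*)$ and $\phi_r(0)/\alpha^2=H(\beta a_*)$. The ratio of the derivatives of $\ln\cosh x$ and $x\tanh x$ is $(1+2x/\sinh2x)^{-1}$, which increases and is less than $1$. So $H$ increases and $H\le1$. As $a_*\ge b_*$, we obtain $\phi_r(u)\ge\Delta_0(u-\alpha)^2$. Now apply (\ref{V}) to $\phi_p/\Delta_0$ and $\phi_r/\Delta_0$, with $c=\alpha$, $\gamma=X=1$ and $Y=Z=1/2$. This gives $V=3/2$.

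\emph{Step 4: the case $\lambda\le1/4$.} Since $\omega(u)\le\max(1,u)$, we have $\phi_r'(u)\ge2(\min(u,1)-1/4)$. Let $g(u)=(u-1/4)_+^2$ on $[0,1]$, continued by its tangent beyond $1$. Then $\phi_r\ge g\ge\Delta_0g$. Apply (\ref{V}) to $(u-1)^2$ and $g$, with $c=1/4$, $\gamma=X=1$, $Y=3/4$ and $Z=0$. This gives $V=25/16>3/2$.

\emph{Step 5: the case $1/4<\lambda<1$.} Here $\alpha\le1$, so $\alpha=\lambda\omega(\alpha)\le\lambda$. By (\ref{mixr}) and (\ref{mixp}), it suffices to prove for each $\theta\in(0,1)$ that
\[
\Sigma\big[\psi_{\theta,1},\,\gamma\psi_{\theta,c}\big]\ge\tfrac32(1-\theta),
\qquad c=c_\theta,\quad\gamma=\min(1,\lambda/c).
\]
If $\sqrt\theta\ge3/5$, take $X=2(1-\sqrt\theta)$ and $Y=Z=0$. Then (\ref{tangent}) implies (\ref{lines}), and $V=4\sqrt\theta(1-\sqrt\theta)\ge\frac32(1-\theta)$.

If $\sqrt\theta<3/5$, take
\[
Y=\tfrac12-\tfrac25\sqrt\theta,\qquad X=2Y,\qquad Z=\min(Y,\,c-\theta).
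\]
Then $X+Y\le2(1-\sqrt\theta)$ and $Z\le2(c-\sqrt{c\theta})$. Moreover, $\gamma<1$ is possible only when $c=\theta$, in which case $Z=0$ and $\gamma=\lambda/\theta>2/3$. So (\ref{tangent}) again implies (\ref{lines}). Write
\[
V=6Y(1-Y)+V'=\tfrac32-\tfrac{24}{25}\theta+V' .
\]
For $\gamma=1$ we have $V'=(Y-Z)(Y+Z-2c)$. This is either $0$ or $(Y-Z)^2-2\theta(Y-Z)$, hence at least $-\theta^2$. For $\gamma<1$ we have $V'\ge\frac34Y^2-2\theta Y\ge-\frac43\theta^2$. Since $\theta<9/25$, both cases give $V\ge\frac32-\frac{36}{25}\theta\ge\frac32(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For $b\ge0$, let $\Psi_-$ and $\Psi_+$ be the minima of $\Phi_1$ over $0\le q\le b$ and over $q\ge b$. Both are continuous. We have $\Psi_-\le\Psi_+$ at memory~1 and $\Psi_-\ge\Psi_+$ on $b=0$, so they coincide somewhere on every path between the two. At that point the Lemma gives $\Psi\ge\frac38\Delta_0$. Together with (\ref{chain}), this proves $1\le\Gamma\le8/3$.

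To approach $\Delta_\Psi$, let $k$ be a power of two and let $\zeta$ be uniform on the columns $\zeta^{(1)},\dots,\zeta^{(k)}$ of a Hadamard matrix. The numbers $q_j=z\cdot\zeta^{(j)}$ can be varied independently, and
\[
\Phi=\frac1k\sum_{j=1}^k\Phi_1(a,b,q_j).
\]
Choose a planar path on which $\Psi\le\Delta_\Psi+\delta$. The minimizing shifts along it are bounded. By uniform continuity, it can be cut into finitely many pieces on each of which one fixed shift gives $\Phi_1\le\Delta_\Psi+2\delta$, the first shift being $0$. Travel along each piece with all $q_j$ equal to its shift. Between pieces, move the $q_j$ to the next shift one at a time. At most one of the $k$ terms is then in transit, so $\Delta\le\Delta_\Psi+2\delta+O(1/k)$. This identifies the supremum.

Finally, let $d=2/3$ and $\beta\to\infty$. In the units of the Lemma, $\phi_p\to(|u|-1)^2$ and $\phi_r\to(|u|-1/2)^2$ locally uniformly, and $\Delta_0\to1$. Follow the path $(a,b)=(\alpha,1)\to(0,1)\to(0,0)$. On the first leg, $q=0$ gives $\Phi_1\le1/4$ in the limit. On the second, take $q=1/4$ for $b\ge1/2$ and $q=3/4$ for $b\le1/2$. The limiting values of $\Phi_1$ are $(1-b)^2+1/8$ and $b^2+1/8$, both at most $3/8$. Hence $\Delta_\Psi/\Delta_0\to3/8$.
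\end{proof}

Assumption (ii) cannot simply be dropped. If all $M=k+2$ patterns are the rows of one Hadamard matrix, with each column repeated $N/M$ times, the network falls apart into $M$ uncoupled blocks instead of two. The barrier is then divided by $M/2$.

Much of the possible gain is already available with one idle pattern. It divides the distinct bits into two halves, which turn over one after the other. The common bits feel the same shift, and this normally has a cost. The cost disappears on one curve in the $(d,\beta)$ plane.

\begin{theorem}\label{t3}
For $k=1$ we have $\Gamma\le2$. Equality holds if and only if $b_*=2a_*$, that is,
\[
\frac12<d<\frac23,\qquad
\beta=\frac{\operatorname{artanh}\tau}{2(1-d)\tau},\qquad
\tau=\sqrt{\frac{2d-1}{1-d}} .
\]
\end{theorem}

\begin{proof}
We return to the original units. Every path meets the surface $b=|q|$, on which $\Phi_1\ge\phi_p(0)/2$. Thus $\Gamma\le2$. If equality holds, compactness provides a point of this surface where the other three terms of $\Phi_1$ vanish. Then $|q|=b_*/2$ and $|a\pm q|=a_*$, so $a=0$ and $b_*=2a_*$. With $\tau=\tanh\beta a_*$, the equations for $a_*$ and $b_*$ turn this condition into $a_*=2(1-d)\tau>0$ and $d/(1-d)=1+\tau^2$. This is the stated curve.

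Conversely, suppose $b_*=2a_*$. First follow $(a_*-q,\,2a_*-q,\,q)$ for $0\le q\le a_*$. With $v=2a_*-2q$, we have
\[
2\Phi_1=\phi_r(v-a_*)+\phi_p(v),
\]
which equals $\Delta_0$ at $v=0$. For $v\ge a_*$ both terms decrease with $v$. For $v\le a_*$, convexity of $\phi_r'$ and $\phi_p'$ on $[0,\infty)$ bounds the derivative in $v$ from above by
\[
v\Big[\phi_r''(a_*)+\frac{\phi_p'(a_*)}{a_*}\Big]
=\frac v2(1-\tau^2)\big[1-2\beta(1-d)\big]\le0 .
\]
So this leg reaches $(0,a_*,a_*)$ with $\Phi_1\le\Delta_0/2$.

Next keep $a=0$ and lower $b$ to $0$, raising $q$ so that $\cosh2\beta b+\cosh2\beta q$ stays constant. Then $L(b+q)+L(b-q)$ is constant, and
\[
\frac2q\,\frac{d\Phi_1}{dq}
=2-\frac{\sinh(2\beta q)/q}{\sinh(2\beta b)/b}-\frac{\tanh(\beta q)/q}{\tanh(\beta a_*)/a_*}.
\]
Since $b\le a_*\le q$, the product of the two fractions is at least $[a_*\sinh\beta q/(q\sinh\beta a_*)]^2\ge1$. Their sum is therefore at least $2$, and $\Phi_1$ does not increase.
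\end{proof}

We end with dissimilar patterns and moderate temperatures, the regime simulated in~\cite{casa}.

\begin{theorem}\label{t4}
Let $k\ge1$.
\begin{itemize}
\item[(a)] For $d>1/2$, we have $\Gamma>1$ if and only if $\beta>1$. In that case $\Delta\le D(d)+D(1-d)-D(1/2)$.
\item[(b)] For $\beta\le4/3$, every library gives the same gain as a single idle pattern.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\beta\le1$, then $a_*=0$, and $L(u)\le\beta u^2/2$ gives
\[
\Phi(a,0,z)-\Delta_0\ge\tfrac14[1-2\beta(1-d)]\,a^2+\tfrac12(1-\beta)|z|^2\ge0 .
\]
Hence $\Gamma=1$. If $\beta>1$, let $u=u_{1/2}\in[a_*,b_*]$. The function $\Phi_1$ increases along the segment from memory~1 to $(u,u,0)$. Continue along $(u-q,u-q,q)$ for $0\le q\le u$, where
\[
\Phi_1=D(d)+D(1-d)-D(1/2)+G_{1/2}(u-2q).
\]
The last term is nonpositive, which proves the bound on $\Delta$. Since $D$ increases strictly where it is positive, $D(1/2)>D(1-d)$ and $\Gamma>1$.

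(b) Put $x=\tanh\beta q$, $\rho_a=\tanh^2\beta a$ and $\rho_b=\tanh^2\beta b$. Then
\[
\frac{\partial_q\Phi_1}{x}=\sum_{n\ge0}x^{2n}\Big[\frac1{\beta(2n+1)}-(1-d)\rho_a^n(1-\rho_a)-d\,\rho_b^n(1-\rho_b)\Big].
\]
For $n\ge1$ we have $(2n+1)\rho^n(1-\rho)\le(2n+1)n^n/(n+1)^{n+1}$. The right side equals $3/4$ at $n=1$ and decreases strictly, because $\ln(1+1/n)>2/(2n+1)$. For $\beta\le4/3$ the series is thus strictly increasing in $x$. The minimizing shift $q\ge0$ is then unique, and hence continuous in $(a,b)$. Every planar path lifts to a path for $\Phi_1$ of the same height, so $\Delta_\Psi=\Delta_1$ in (\ref{chain}).
\end{proof}

For the values $d=0.6$ and $\beta=1.2$ used in~\cite{casa}, one finds $\beta D(0.6)\approx0.0562$, $\beta D(0.5)\approx0.0120$ and $D(0.4)=0$. At long periods, one idle memory therefore raises the resonant size by more than a quarter and the peak amplification by more than a half. Further idle memories change neither to leading order.

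\section{Conclusions}

We have proved that SSR persists when a Hopfield network stores any fixed number of uncorrelated idle memories. For a weak, slow stimulus, the traps that these memories create do not affect the resonance to leading order, while the routes that they open can. The optimal bound on the increase of the resonant size is a factor $2$ for one idle memory and $8/3$ for arbitrarily many.

The limits were taken in the order $h\to0$, $T\to\infty$, at a fixed library and with exact pattern frequencies. For patterns sampled at random from the same law, $\Phi$ is the almost sure limiting landscape and the barrier results are unchanged, but we have not treated sample fluctuations of $\eta$. If the idle patterns are required to be mutually independent as well as orthogonal, our results place the best constant between $2$ and $8/3$ and leave its value open.

\end{document}
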